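# Invariant Manifold Analysis of Hebbian/Anti-Hebbian Learning under Finite Timescale Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hebbian/anti-Hebbian network is a two timescale algorithm that learns principal subspaces with local updates. Lipshutz and Lipshutz conjectured that, for every ratio $\tau<1/2$ of its learning rates, the mean dynamics collapse onto an invariant manifold and then follow a gradient flow on it. This paper constructs the manifold for the whole range. It is a Lipschitz graph, and it attracts every solution at the rate $e^{-t/\tau}$, with a constant that does not depend on the data. On the manifold, the dynamics are exactly the gradient flow of the conjectured potential, in a metric that we identify. The threshold $1/2$ is sharp. We disprove the conjectured form of the Lyapunov function and give a replacement. We also bound the distance of the online iterates to the manifold under Markovian noise. The construction applies to a general class of gradient descent-ascent dynamics, including networks with nonlinear neurons and networks for generalized eigenvalue problems.

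## 1 Introduction

Hebbian learning adjusts each weight of a network using only the activities of the two neurons that it connects. A single neuron with such a rule finds the top principal component of a data stream [13]. To extract several components, the similarity matching network [15, 16] adds lateral weights $M$ to the feedforward weights $W$. Its variants perform nonnegative factorization, canonical correlation analysis (CCA) and slow feature analysis [10, 14].

These algorithms run stochastic gradient descent-ascent (GDA) on a nonconvex-concave function $f(W,M)$. A parameter $\tau$ sets the ratio of the two learning rates. The usual analysis of GDA treats the fast variable as an approximation of the best response to the slow variable. For the linear network with input covariance $A$, the best response is $M=(WAW^\top)^{1/3}$. This description is exact only as $\tau\to0$. At a fixed ratio, $M$ lags behind the best response for as long as it moves.

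Recently, Lipshutz and Lipshutz [11] found an exact description at $\tau=1/2$: the set $M=(WW^\top)^{1/2}$ is invariant and attracting. They conjectured that an analogous manifold, carrying a gradient flow, exists for every $\tau<1/2$. They expected perturbation theory to work near $1/2$, and identified the rest of the range as the challenge.

In this paper, we settle this invariant manifold conjecture. Its geometric claims hold once the metric is chosen correctly, while its formula for the Lyapunov function fails.

### 1.1 Summary of Major Challenges and Contributions

The manifold at $\tau=1/2$ comes from an algebraic identity that does not close for other ratios. There is also no small parameter to expand in. Moreover, the vector field contains $M^{-1}$ and the manifold reaches the singular set, so no global Lipschitz constant is available.

We use convexity in place of a Lipschitz bound. The singular part of $f$ is jointly concave, and therefore it can only increase the indefinite form $|W_1-W_2|^2-\tau|M_1-M_2|^2$ between two solutions. This yields an invariant graph $M=\Phi(W)$. The form is positive along the graph, and so defines a metric there. In this metric, GDA is gradient descent on $V(W)=f(W,\Phi(W))$ (Theorem 1).

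For the linear network, we show that every solution satisfies
$$|M(t)-\Phi(W(t))|\le\big(\sqrt2\,|M(0)|+\tau^{-1/2}|W(0)|\big)e^{-t/\tau},$$
and that $\Phi(W)\to(WAW^\top)^{1/3}$ as $\tau\to0$. Almost every solution approaches a single trajectory of the gradient flow at the same exponential rate (Theorem 2).

For the online algorithm with stepsize $\eta$ and Markovian inputs, the squared tracking error relative to $\Phi$ is $O(\eta\log T)$ over $T$ steps, after an initial transient (Theorem 3). Finally, we show that the threshold and the metric are both needed, and that the conjectured Lyapunov function cannot work (Proposition 1).

### 1.2 Related Work

**Similarity matching networks.** The equilibria of the linear network and their local stability were characterized in [16]. The limit $\tau\to0$ was studied in [5]. The closest work is [11], which treats $\tau=1/2$ and states the conjecture. Our identity (13) extends the identity in its Lemma 2.

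**Gradient descent-ascent.** Finite-time analyses of GDA typically bound the distance to the best response, under global smoothness and a small ratio [9]. Writing such dynamics as a gradient system for an indefinite form goes back to Brayton and Moser [4], and Seung [17] derives Lyapunov functions for GDA from a mechanical analogy. Our aim is different: we eliminate the fast variable exactly.

**Invariant manifolds.** Singular perturbation theory gives slow manifolds over compact sets for sufficiently small $\tau$ [6]. We borrow two tools from the theory of inertial manifolds [12, 18, 19]: quadratic cone conditions, and the transport of a flat graph by the flow. The standard theorems there assume a globally Lipschitz nonlinearity, which fails here. Our Lyapunov function is modelled on the Fitzpatrick function of a monotone operator [7].

## 2 Preliminaries

### 2.1 Gradient Descent-Ascent

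Let $\mathcal W$ be a Euclidean space, let $\mathcal M$ be an open convex subset of another, and let $\mathcal D=\mathcal W\times\mathcal M$. For matrices, $|\cdot|$ is the Frobenius norm. Given $f:\mathcal D\to\mathbb R$, GDA is the system
$$\dot W=-\nabla_Wf(W,M),\qquad \tau\dot M=\nabla_Mf(W,M).\tag{1}$$
We write $z=(W,M)$, and denote the vector field by $G$ and the flow by $\varphi_t$. Define
$$Q(z)=|W|^2-\tau|M|^2,\qquad \|z\|^2=|W|^2+\tau|M|^2 .$$
The bilinear form of $Q$ satisfies $|Q(z,z')|\le\|z\|\|z'\|$. Equation (1) is equivalent to
$$\langle\nabla f(z),\zeta\rangle=-Q(G(z),\zeta)\quad\text{for all }\zeta.\tag{2}$$

### 2.2 Hebbian/Anti-Hebbian Algorithm

The network has $n$ inputs and $k<n$ neurons. Here $\mathcal W=\mathbb R^{k\times n}$, and $\mathcal M$ is the set of positive definite $k\times k$ matrices. The neurons are specified by a closed convex penalty $\psi\ge0$ with $\psi(0)=0$.

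**Algorithm 1** (Hebbian/anti-Hebbian learning [10, 14, 16]). Choose $W_0$, $M_0\succ0$ and $0<\eta<\tau$. At step $t$, observe a vector $x_t$ and a matrix $B_t\succeq0$, and set
$$\begin{aligned}
y_t&=\arg\max_y\{2y^\top W_tx_t-y^\top M_ty-\psi(y)\},\\
W_{t+1}&=W_t+2\eta\,(y_tx_t^\top-W_tB_t),\\
M_{t+1}&=M_t+(\eta/\tau)(y_ty_t^\top-M_t).
\end{aligned}$$

Let $A=\mathbb E[x_tx_t^\top]$ and $B=\mathbb E[B_t]$ be the stationary means, assumed finite. Let $b$ be the largest eigenvalue of $B$. The mean dynamics are (1) with
$$f(W,M)=\operatorname{tr}(WBW^\top)-\tfrac12|M|^2-\mathbb E\max_y\{2y^\top Wx-y^\top My-\psi(y)\}.\tag{3}$$
The *linear network* has $\psi=0$. With $F=M^{-1}W$, its dynamics are
$$\dot W=2(FA-WB),\qquad\tau\dot M=FAF^\top-M.\tag{4}$$
Principal subspace analysis is the case $B=I$. Other choices give CCA and slow feature analysis [10]. When $B=I$, an equilibrium is *principal* if the rows of $W$ span a top-$k$ eigenspace of $A$.

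### 2.3 The Conjecture

For (4) with $B=I$ and $\tau\le1/2$, the conjecture in [11, Section 7] makes three structural claims.

- **(C1)** There is an invariant, rapidly attracting graph $M=\Phi_\tau(W)$, and $\Phi_\tau(W)\to(WAW^\top)^{1/3}$ as $\tau\to0$.
- **(C2)** The motion along this graph towards the principal subspace follows the gradient flow of $f(W,\Phi_\tau(W))$.
- **(C3)** The attraction is described by a convex Lyapunov function $|\Phi_\tau(W)^{p_\tau}-M^{p_\tau}|^2$, where $p_\tau\to3$ as $\tau\to0$.

## 3 Invariant Manifold Analysis

We begin with three assumptions on the general system (1).

**Assumption 1 (Joint concavity).** The gradient of $f$ is locally Lipschitz. For some $\ell\ge0$ and $\mu>0$, the function $h=\frac\ell2|W|^2-\frac\mu2|M|^2-f$ is convex on $\mathcal D$.

**Assumption 2 (Timescale ratio).** $\tau\ell<\mu$.

**Assumption 3 (Well-posedness).** Every solution exists in $\mathcal D$ for all $t\ge0$, and at least one solution is bounded on $[0,\infty)$.

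These assumptions place no bound on the curvature of $h$. They cover all the networks above.

**Lemma 1.** *If $2\tau b<1$, then (3) satisfies Assumptions 1–3 with $\ell=2b$ and $\mu=1$.*

**Theorem 1.** *Under Assumptions 1–3, there is a $\tau^{-1/2}$-Lipschitz map $\Phi:\mathcal W\to\overline{\mathcal M}$ with the following properties. Let $\mathcal O$ be the part of its graph that lies in $\mathcal D$, and let $V(W)=f(W,\Phi(W))$ there.*

*(a) A solution that meets $\mathcal O$ lies in $\mathcal O$ on its whole interval of existence.*

*(b) The function*
$$L(W,M)=\sup_{W'}\big\{\tau|M-\Phi(W')|^2-|W-W'|^2\big\}$$
*is finite and continuous on $\mathcal D$, is convex in $M$, and vanishes exactly on $\mathcal O$. Every solution satisfies*
$$\tau|M(t)-\Phi(W(t))|^2\le L(z(t))\le e^{-2\mu t/\tau}L(z(0)).\tag{5}$$

*(c) At each point of $\mathcal O$ where $\Phi$ is differentiable, hence almost everywhere, the operator $H=I-\tau D\Phi^*D\Phi$ is positive definite and*
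$$\dot W=-H(W)^{-1}\nabla V(W).\tag{6}$$
*Let $d(W,W')^2=|W-W'|^2-\tau|\Phi(W)-\Phi(W')|^2$. At every point of $\mathcal O$,*
$$\limsup_{W'\to W}\frac{V(W)-V(W')}{d(W,W')}=\lim_{s\to0}\frac{d(W(t+s),W(t))}{|s|}=\sqrt{Q(\dot z)},\qquad\dot V=-Q(\dot z).\tag{7}$$

*(d) If a solution $z(t)$ stays in a compact subset of $\mathcal D$, then there is a solution $\tilde z(t)$ in $\mathcal O$ with $\|z(t)-\tilde z(t)\|\le Ce^{-\mu t/\tau}$ for all large $t$.*

Equation (7) says that the speed equals the steepest slope of $V$, and that $V$ decreases at the product of the two. This is the derivative-free formulation of a gradient flow [2]. Thus the gradient structure holds on all of $\mathcal O$, although we only prove that $\Phi$ is Lipschitz.

For the linear network, we can identify the domain of the manifold and make the constants explicit.

**Theorem 2.** *Consider (4) with $A,B\succ0$ and $2\tau b<1$.*

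*(a) The matrices $\Phi(W)$ and $W$ have the same range, and $2\tau\Phi(W)^2\preceq WW^\top$. In particular, $\mathcal O$ is a graph over all matrices of rank $k$.*

*(b) Every solution satisfies*
$$|M(t)-\Phi(W(t))|\le\big(\sqrt2\,|M(0)|+\tau^{-1/2}|W(0)|\big)e^{-t/\tau}.$$

*(c) For every $W$, we have $\Phi(W)\to(WAW^\top)^{1/3}$ as $\tau\to0$.*

*(d) Theorem 1(d) applies to almost every initial point, and to every initial point with $WW^\top\succeq2\tau M^2$. If $B=I$ and $\lambda_k(A)>\lambda_{k+1}(A)$, then for almost every initial point $\tilde z(t)$ converges to a principal equilibrium.*

This proves (C1), and (C2) with the metric $H$, for all $\tau<1/2$. The exponent in (b) cannot be improved, as the solution $(0,e^{-t/\tau}I)$ shows.

We now turn to the online algorithm.

**Assumption 4 (Markovian inputs).** The pair $(x_t,B_t)$ is a bounded function of the state $S_t$ of a Markov chain. From every initial state, the law of $S_t$ is within total variation distance $c_0\rho^t$ of the stationary law, where $\rho<1$.

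**Theorem 3.** *Run Algorithm 1 with $\psi=0$ under Assumption 4 and the conditions of Theorem 2. For almost every initial point, and every initial point with $W_0W_0^\top\succeq2\tau M_0^2$, there is a constant $C$ with the following property. If $T\ge2$, $\delta\in(0,1)$ and $\eta\log(T/\delta)\le1/C$, then with probability at least $1-\delta$,*
$$|M_t-\Phi(W_t)|^2\le C\Big(e^{-\eta t/\tau}+\eta\log\frac T\delta\Big)\qquad\text{for all }t\le T.$$

The constant depends on the initial point, the dimensions, $\tau$ and the input process, but not on $\eta$, $T$ or $\delta$. Neither a projection nor an eigengap is needed. The error floor vanishes with $\eta$ at a fixed ratio $\tau$, because $\Phi$ already accounts for the lag of $M$.

## 4 Proof Sketch

The argument has five steps. Complete proofs are in the supplementary materials.

**Step 1.** We compare two solutions. By joint concavity, $e^{2ct}Q(z_1-z_2)$ is nondecreasing for every $c\in[\ell,\mu/\tau]$. Hence $Q\ge0$ is preserved, while negative values of $Q$ shrink at the fast rate.

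**Step 2.** We transport a flat graph by the flow. It remains a Lipschitz graph over all of $\mathcal W$. Backward in time, its points grow at a slow rate, whereas a vertical gap between two such graphs grows at the fast rate. This forces the graphs to converge. Only finite pieces of trajectories are used, so the singular set is never touched.

**Step 3.** We show that $L$ is finite, using a Riccati inequality whose solutions forget their initial values. Step 1 then gives (5).

**Step 4.** We show that $Q$ is strictly positive along $\mathcal O$. Restricting (2) to $\mathcal O$ gives the gradient flow. Strict positivity also gives the trajectory $\tilde z$.

**Step 5.** For the linear network, we control the smallest eigenvalue of $M$ and find a compact trapping set. We then compare the online iterates with the flow on blocks of $O(1/\eta)$ steps. The contraction (5) prevents the block errors from accumulating.

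## 5 Counterexamples

The following result shows which parts of the conjecture cannot be retained or extended.

**Proposition 1.** *Consider (4) with $B=I$ and $A\succ0$.*

*(a) Suppose a nonnegative convex function on $\mathcal D$ vanishes at the principal equilibria and is nonincreasing along solutions. Then its zero set is not a graph over $W$.*

*(b) Let $p>2$, and let $\Psi\not\equiv0$ be any locally Lipschitz map from $\mathcal W$ to the positive semidefinite matrices. Then $|\Psi(W)^p-M^p|^2$ fails to be nonincreasing along some solution.*

*(c) If $k=1$ and $\tau<1/2$, there is no constant $c>0$ such that $\dot W=-c\nabla V$ almost everywhere on $\mathcal O$.*

*(d) For every $\tau>1/2$, there is an instance with $k=2$ and $n=3$ in which no forward invariant graph contains the principal equilibria and is differentiable at them.*

Parts (a) and (b) disprove (C3). Part (c) shows that the metric in (6) cannot be replaced by the Euclidean one. Part (d) shows that the threshold $1/2$ is sharp for differentiable manifolds.

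## 6 Conclusion

We constructed an attracting invariant manifold for Hebbian/anti-Hebbian learning at every ratio $\tau<1/2$, and showed that descent-ascent reduces on it to a gradient flow. The construction uses joint concavity and no global smoothness, so it also covers nonlinear neurons and generalized eigenvalue problems.

Two questions remain open. We do not know whether $\Phi$ is continuously differentiable at every matrix of full rank. We have also not bounded the duration of the second phase, during which the gradient flow may pass near saddle points.

# Supplementary Materials

## A Useful Lemmas for Proving Theorem 1

Set $\nu=\mu/\tau$, $\varepsilon=\nu-\ell>0$ and $\gamma=(\nu+\ell)/2>0$. The constant $C$ may change from line to line.

**Lemma 2.** *Let $\zeta=(\zeta_W,\zeta_M)$ be the difference of two solutions. Then $e^{2ct}Q(\zeta(t))$ is nondecreasing for every $c\in[\ell,\nu]$, and*
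$$\frac{d}{dt}\big[e^{2\gamma t}Q(\zeta)\big]\ge\varepsilon e^{2\gamma t}\|\zeta\|^2.\tag{8}$$

*Proof.* By (2) and the definition of $h$,
$$\frac d{dt}Q(\zeta)=-2\ell|\zeta_W|^2+2\nu\tau|\zeta_M|^2+2\langle\zeta,\nabla h(z_1)-\nabla h(z_2)\rangle.\tag{9}$$
The last term is nonnegative by convexity. Hence
$$\dot Q+2cQ\ge2(c-\ell)|\zeta_W|^2+2(\nu-c)\tau|\zeta_M|^2 .$$
The right side is nonnegative for $c\in[\ell,\nu]$, and equals $\varepsilon\|\zeta\|^2$ for $c=\gamma$. ∎

Let $z^\circ(t)=(W^\circ(t),M^\circ(t))$ be a bounded solution.

**Lemma 3.** *For $s\ge0$, the set $\varphi_s(\mathcal W\times\{M^\circ(0)\})$ is the graph of a $\tau^{-1/2}$-Lipschitz map $\Phi_s:\mathcal W\to\mathcal M$. As $s\to\infty$, these maps converge locally uniformly to a map $\Phi$.*

*Proof.* Let $T_s(W)$ be the first component of $\varphi_s(W,M^\circ(0))$. Lemma 2 gives
$$|T_s(W_1)-T_s(W_2)|^2\ge Q(\zeta(s))\ge e^{-2\ell s}|W_1-W_2|^2 .$$
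Thus the continuous map $T_s$ is injective and has closed image. The image is open by invariance of domain, so $T_s$ is onto. The transported set is therefore a graph over $\mathcal W$, and $Q(\zeta(s))\ge0$ is the Lipschitz bound.

Fix $W$. Let $z^s(u)$, $u\in[-s,0]$, be the solution with $z^s(0)=(W,\Phi_s(W))$. Both $z^s(u)$ and $z^\circ(s+u)$ lie on the graph of $\Phi_{s+u}$. Integrating (8) for this pair gives
$$\varepsilon\int_{-s}^0e^{2\gamma u}\|z^s(u)-z^\circ(s+u)\|^2du\le|W-W^\circ(s)|^2 .$$
Since $z^\circ$ is bounded and $\gamma>0$, we obtain, uniformly in $s$,
$$\int_{-s}^0e^{2\gamma u}\|z^s(u)\|^2du\le C(1+|W|^2).\tag{10}$$

For $s'\ge s$, let $\zeta=z^s-z^{s'}$ and $\Delta=|\Phi_s(W)-\Phi_{s'}(W)|$. Then $Q(\zeta(0))=-\tau\Delta^2$. Lemma 2 with $c=\nu$ gives
$$\|\zeta(u)\|^2\ge-Q(\zeta(u))\ge\tau\Delta^2e^{-2\nu u}\qquad(-s\le u\le0).$$
Multiply by $e^{2\gamma u}$, integrate, and use (10) and $2(\nu-\gamma)=\varepsilon$. The result is
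$$\tau\Delta^2(e^{\varepsilon s}-1)/\varepsilon\le C(1+|W|^2).$$
Hence $\Phi_s$ is uniformly Cauchy on bounded sets. ∎

The limit $\Phi$ is $\tau^{-1/2}$-Lipschitz. Equivalently, $Q(z-z')\ge0$ for any two points of its graph.

**Lemma 4.** *If $z\in\mathcal O$ and $\varphi_t(z)$ is defined, for $t$ of either sign, then $\varphi_t(z)\in\mathcal O$.*

*Proof.* Write $z=(W,\Phi(W))$. For $s\ge|t|$, the point $\varphi_t(W,\Phi_s(W))$ lies on the graph of $\Phi_{s+t}$. Let $s\to\infty$, and use continuous dependence on initial conditions together with Lemma 3. ∎

**Lemma 5.** *The function $L$ is finite and continuous on $\mathcal D$.*

*Proof.* Fix $z\in\mathcal D$. Choose $\sigma>0$ such that the solution $z(u)$ with $z(0)=z$ exists on $[-\sigma,0]$. Let
$$R=1+\max_{-\sigma\le u\le0}\|z(u)\|+\sup_{t\ge0}\|z^\circ(t)\|.$$
Take any $W'$ and $s\ge\sigma$, and let $z^s$ be the solution ending at $(W',\Phi_s(W'))$. Put
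$$\xi(u)=e^{\gamma u}(z(u)-z^s(u)),\qquad w(u)=e^{\gamma u}(z(u)-z^\circ(s+u)),\qquad\beta=-Q(\xi).$$
We have $\|w\|\le R$. Also $Q(\xi-w)\ge0$, because $z^s(u)$ and $z^\circ(s+u)$ lie on the same graph. Expanding this inequality gives $\beta\le2R\|\xi\|+R^2$. By (8),
$$\dot\beta\le-\varepsilon\|\xi\|^2\le-\frac{\varepsilon}{4R^2}(\beta-R^2)_+^2 .$$
If $\beta(0)>R^2$, then $\beta>R^2$ throughout, and $1/(\beta-R^2)$ has derivative at least $\varepsilon/(4R^2)$. So in all cases
$$\beta(0)\le R^2+4R^2/(\varepsilon\sigma).$$
This bound does not depend on $s$ or $W'$. Letting $s\to\infty$ shows that $L(z)<\infty$.

Finally, $L(z)+Q(z)$ is the supremum of the affine functions $2Q(z,z')-Q(z')$ over graph points $z'$. It is thus a finite convex function on an open set, and hence continuous. ∎

Write $e(z)=\sqrt\tau\,|M-\Phi(W)|$ for the tracking error. It is $\sqrt2$-Lipschitz in $\|\cdot\|$. Taking $W'=W$ in the definition of $L$ gives $e^2\le L$.

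**Lemma 6.** *Let $K\subset\mathcal D$ be compact.*

*(i) There is $c>0$ such that $Q(z-z')\ge c\|z-z'\|^2$ for all $z,z'\in\mathcal O\cap K$.*

*(ii) There are $r_0,C>0$ with the following property. If $z\in K$ and $e(z)<r_0$, then every point $z'$ of the graph of $\Phi$ with $Q(z-z')\le0$ satisfies $\|z-z'\|\le Ce(z)$.*

*(iii) $L\le Ce^2$ on $K$.*

*Proof.* (i) For some $\sigma>0$, all solutions through $K$ exist on $[-\sigma,0]$ and stay in a compact subset of $\mathcal D$. By Gronwall's inequality, their differences satisfy $\|\zeta(u)\|\ge\|\zeta(0)\|/C$ there. For two solutions in $\mathcal O$, Lemma 4 gives $Q(\zeta(-\sigma))\ge0$. Integrating (8) over $[-\sigma,0]$ proves the claim.

(ii) Choose $r>0$ such that the closed $3r$-neighborhood $K'$ of $K$ lies in $\mathcal D$. By (i), there is $\theta\in(0,1)$ such that $\sqrt\tau|\Phi(W_1)-\Phi(W_2)|\le\theta|W_1-W_2|$ for graph points in $K'$. Set $r_0=(1-\theta)r$.

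If $e(z)<r_0$, then the graph over the ball of radius $r$ around $W$ lies in $K'$. Let $a=|W-W'|$. Splitting the segment from $W$ to $W'$ at distance $\min(a,r)$ gives
$$\sqrt\tau|\Phi(W)-\Phi(W')|\le a-(1-\theta)\min(a,r).$$
If $Q(z-z')\le0$, then
$$a\le\sqrt\tau|M-\Phi(W')|\le e(z)+a-(1-\theta)\min(a,r).$$
Since $e(z)<r_0$, this forces $a\le e(z)/(1-\theta)$. The claim follows from $\|z-z'\|\le e(z)+\sqrt2a$.

(iii) Only points with $Q(z-z')\le0$ matter in the supremum defining $L$. So (ii) gives the bound when $e(z)<r_0$. On the rest of $K$, it follows because $L$ is bounded. ∎

## B Proof of Theorem 1

**(a)** This is Lemma 4.

**(b)** Finiteness and continuity are Lemma 5. The function $L$ is a supremum of functions that are convex in $M$. The Lipschitz bound gives $L=0$ on $\mathcal O$, and $L\ge e^2>0$ elsewhere.

For the decay, fix a solution $z$, a time $t>0$ and a point $W'$. Let $z^s$ end at $(W',\Phi_s(W'))$, where $s\ge t$. For $u\in(-t,0)$, Lemma 2 gives
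$$-Q\big(z(t)-z^s(0)\big)\le-e^{2\nu u}Q\big(z(t+u)-z^s(u)\big).$$
By (10) and Fatou's lemma, for almost every $u$ the points $z^s(u)$ have a bounded subsequence as $s\to\infty$. By Lemma 3, its limit points lie on the graph of $\Phi$. For these $u$,
$$-Q\big(z(t)-(W',\Phi(W'))\big)\le e^{2\nu u}L(z(t+u)).$$
Let $u\downarrow-t$, using the continuity of $L$. Taking the supremum over $W'$ gives (5).

**(c)** Let $z\in\mathcal O$ and $v=G(z)$. If $\Phi$ is differentiable at $W$, then Lemma 6(i) gives $H\succ0$, and invariance gives $\dot M=D\Phi\,\dot W$. Therefore
$$\nabla V=\nabla_Wf+D\Phi^*\nabla_Mf=-\dot W+\tau D\Phi^*D\Phi\,\dot W=-H\dot W.$$
This is (6). Rademacher's theorem gives differentiability almost everywhere.

Now let $z\in\mathcal O$ be arbitrary. The formula for the speed in (7) follows from invariance, and $\dot V=-Q(v)$ follows from (2).

For the slope, take graph points $z_j\to z$ with $a_j=\|z_j-z\|>0$. Pass to a subsequence along which $(z_j-z)/a_j\to\zeta$. By Lemma 6(i), $Q(\zeta)>0$. For any real $c$ and all large $j$, the point $\varphi_{ca_j}(z)$ also lies on the graph. Comparing it with $z_j$ gives $Q(\zeta-cv)\ge0$. Since $c$ is arbitrary, $Q(\zeta,v)^2\le Q(\zeta)Q(v)$. By (2),
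$$\frac{f(z)-f(z_j)}{\sqrt{Q(z_j-z)}}\longrightarrow\frac{Q(v,\zeta)}{\sqrt{Q(\zeta)}}\le\sqrt{Q(v)}.$$
If $v=0$, the limit is zero. Otherwise, equality holds for $z_j=\varphi_{1/j}(z)$.

**(d)** Let $K$ be a compact set containing the solution. By (5), $e(z(t))\le Ce^{-\nu t}$. Choose $t_0$ so large that, for $t\ge t_0$, Lemma 6(ii) applies to $z(t)$ and confines $z'$ to a fixed compact set $K'\subset\mathcal D$.

For $j>t_0$, let $z_j$ be the solution with $z_j(j)=(W(j),\Phi(W(j)))$. It lies in $\mathcal O$, and $Q(z(j)-z_j(j))\le0$. By Lemma 2, $Q(z(t)-z_j(t))\le0$ at all earlier times at which $z_j$ exists. For such times in $[t_0,j]$, Lemma 6(ii) gives
$$\|z(t)-z_j(t)\|\le Ce^{-\nu t},\qquad z_j(t)\in K'.\tag{11}$$
Hence $z_j$ extends backward to $t_0$. A subsequence of $z_j(t_0)$ converges in $\mathcal O\cap K'$. The solution $\tilde z$ through the limit satisfies (11) for all $t\ge t_0$. ∎

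## C Proofs for the Networks

### C.1 Proof of Lemma 1

With $\ell=2b$ and $\mu=1$, the function $h$ is the sum of $\operatorname{tr}(W(bI-B)W^\top)$ and an expected supremum of affine functions of $(W,M)$. So it is convex.

Let $m=\lambda_{\min}(M)$. The output satisfies $2(Wx-My)\in\partial\psi(y)$, and $0\in\partial\psi(0)$. Monotonicity of $\partial\psi$ gives
$$|y|\le\frac{|W||x|}{m},\qquad|y-y'|\le\frac{|W-W'||x|+|M-M'||y'|}{m},$$
where $y'$ is the output at $(W',M')$. By Danskin's theorem, $\nabla_Wf=2WB-2\mathbb E[yx^\top]$ and $\nabla_Mf=\mathbb E[yy^\top]-M$. These are locally Lipschitz by the bounds above.

Since $\tau\dot M+M\succeq0$, we have
$$M(t)\succeq e^{-(t-s)/\tau}M(s)\qquad(t\ge s).\tag{12}$$
On a finite interval this gives $|\dot W|\le C|W|$. So $W$, $M$ and $M^{-1}$ stay bounded there, and solutions exist for all $t\ge0$. The solution $z^\circ(t)=(0,e^{-t/\tau}I)$ is bounded. ∎

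From now on we use this $z^\circ$, so that $\Phi_0\equiv I$.

### C.2 Estimates for the Linear Network

Let $a_0I\preceq A\preceq a_1I$ and $B\succeq b_0I$, with $a_0,b_0>0$. Define $D=WW^\top-2\tau M^2$. Since $W=MF$, the terms containing $FAF^\top$ cancel when we differentiate $D$ along (4):
$$\dot D=4M^2-4WBW^\top\succeq-4bD+4(1-2\tau b)M^2\succeq-4bD.\tag{13}$$
Thus $D(t)\succeq e^{-4bt}D(0)$.

**Lemma 7.** *There is a compact set $K\subset\mathcal D$ such that $\varphi_t(K)\subset\operatorname{int}K$ for all $t>0$. Almost every solution enters $K$, and so does every solution with $D(0)\succeq0$.*

*Proof. Upper bound.* Let $U=\operatorname{tr}D+\kappa\operatorname{tr}M^3$, where $\kappa=\tau b_0/a_1$. Its sublevel sets are bounded. We have $\frac d{dt}\operatorname{tr}M^3=\frac3\tau(\operatorname{tr}WAW^\top-\operatorname{tr}M^3)$. Together with (13) and $b_0<1/\tau$, this gives
$$\dot U+b_0U\le4|M|^2-\frac{2\kappa}\tau\operatorname{tr}M^3\le C_0\tag{14}$$
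for a constant $C_0$. So solutions that start in a bounded set remain in a bounded set.

*Lower bound.* Suppose $D(0)\succeq-d_0I$ with $d_0\ge0$. Let $m(t)=\lambda_{\min}(M(t))$, with unit eigenvector $v$. Then
$$|F^\top v|^2=|W^\top v|^2/m^2\ge2\tau-d_0e^{-4bt}/m^2 .$$
Hence, for almost every $t$,
$$\tau\dot m\ge a_0\big(2\tau-d_0e^{-4bt}/m^2\big)-m.\tag{15}$$
Set $m_*=a_0\tau/2$ and
$$K=\{m\ge m_*,\ \ D\succeq-\tau m_*^2I,\ \ U\le C_0/b_0+1\}.$$
For a solution starting in $K$, the right side of (15) is positive near $m=m_*$. By (13)–(15), all three constraints hold strictly for $t>0$.

Next suppose that $\limsup_{t\to\infty}m(t)>0$. Choose $m_1\in(0,m_*)$ and a time $t_1$ with $m(t_1)>m_1$ and $d_0e^{-4bt_1}\le\tau m_1^2$. After $t_1$, (15) gives $\tau\dot m\ge a_0\tau-m$ as long as $m\ge m_1$. So $m$ never falls to $m_1$, and $\liminf m\ge a_0\tau$. By (13) and (14), the solution enters $K$. When $d_0=0$, (15) shows directly that $\limsup m>0$.

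*The set where $m(t)\to0$ is null.* Fix $M(0)$, and let $T_t$ be the bijection $W(0)\mapsto W(t)$ from the proof of Lemma 3. Let $\zeta$ solve the linearized equation with $\zeta(0)=(E,0)$, and define the quadratic form $\Gamma_t(E)=Q(\zeta(t))$.

The second derivative of $\operatorname{tr}(M^{-1}WAW^\top)$ in the direction $\zeta$ is $2\operatorname{tr}(M^{-1}ZAZ^\top)$, where $Z=\zeta_W-\zeta_MF$. The linearized version of (9) therefore gives
$$\dot\Gamma_t(E)+2\ell\,\Gamma_t(E)\ge4a_0\operatorname{tr}(M^{-1}ZZ^\top)\ge0.\tag{16}$$
In particular, $0\prec\Gamma_t\preceq DT_t^*DT_t$, and $DT_t$ is invertible.

Since $k<n$, there is a unit vector $w$ with $Fw=0$. Choose $E$ such that $\zeta_W(t)=vw^\top$. Then $Zw=v$ and $\Gamma_t(E)\le1$, while the left side of (16) is at least $4a_0/m$. So the eigenvalues of $\Gamma_t^{-1}\dot\Gamma_t+2\ell I$ are nonnegative, and one of them is at least $4a_0/m$. Integrating their sum gives
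$$|\det DT_t|\ge\sqrt{\det\Gamma_t}\ge\exp\Big(-\ell knt+2a_0\int_0^t\frac{ds}{m(s)}\Big).$$
This tends to infinity whenever $m(t)\to0$.

On the other hand, for any ball $\mathcal B$, the integral $\int_{\mathcal B}|\det DT_t|=\operatorname{vol}T_t(\mathcal B)$ is bounded in $t$ by (14). By Fatou's lemma, $m(t)\to0$ only for a null set of $W(0)$. Fubini's theorem completes the proof. ∎

### C.3 Proof of Theorem 2

**(a)** Consider the solution that starts with $M=I$ and reaches $(W,\Phi_s(W))$ at time $s$. By (13),
$$WW^\top-2\tau\Phi_s(W)^2\succeq-2\tau e^{-4bs}I .$$
Letting $s\to\infty$ gives $2\tau\Phi(W)^2\preceq WW^\top$.

For a lower bound, let $P=\operatorname{tr}(W^\top M^{-1}W)$ along the same solution. Then $P\le|M||F|^2$, and
$$\begin{aligned}\dot P&=4\operatorname{tr}(FAF^\top)-4\operatorname{tr}(W^\top M^{-1}WB)-\tfrac1\tau\operatorname{tr}(FF^\top FAF^\top)+\tfrac1\tau P\\&\le\Big(4a_1+\frac{|M|}\tau\Big)|F|^2-\frac{a_0}{\tau k}|F|^4 .\end{aligned}$$
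On $[s-1,s]$, (12) gives $M\preceq e^{1/\tau}\Phi_s(W)$, which is bounded as $s\to\infty$. Hence $\dot P\le C-P^2/C$ on this interval. This bounds $P(s)$ by a constant $C'$ independent of $s$ and of $P(s-1)$.

It follows that $WW^\top\preceq C'\Phi_s(W)$, and in the limit $WW^\top\preceq C'\Phi(W)$. The two bounds show that the ranges agree.

**(b)** Let $r=|W-W'|$. By (a),
$$\sqrt\tau|M-\Phi(W')|\le\sqrt\tau|M|+(|W|+r)/\sqrt2 .$$
The square of the right side is at most $(\sqrt{2\tau}|M|+|W|)^2+r^2$. So $L(z)\le(\sqrt{2\tau}|M|+|W|)^2$, and (5) gives the claim.

**(c)** First let $W$ have rank $k$. Put $M^*=(WAW^\top)^{1/3}$, so that $\nabla_Mf(W,M^*)=0$, and start a solution at $(W,M^*)$. In this part, constants do not depend on $\tau$.

While the solution stays in a fixed small neighborhood of its initial point, $|W(t)-W|\le Ct$. Strong concavity in $M$ gives
$$\frac\tau2\frac d{dt}|M-M^*|^2\le-|M-M^*|^2+Ct\,|M-M^*|,$$
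so $|M(t)-M^*|\le Ct$. For small $\tau$, these bounds hold up to $t=\tau\log(1/\tau)$. At that time, (b) gives $|M(t)-\Phi(W(t))|\le C\sqrt\tau$. By the Lipschitz bound on $\Phi$,
$$|\Phi(W)-M^*|\le C\sqrt\tau\log(1/\tau)\longrightarrow0 .$$

Now let $W$ have rank $r<k$. System (4) is equivariant under $(W,M)\mapsto(RW,RMR^\top)$ for orthogonal $R$, so we may assume that the last $k-r$ rows vanish. A solution that starts with such rows and with $M=I$ is the direct sum of a solution with $r$ neurons and $(0,e^{-t/\tau}I)$. Hence $\Phi(W)$ is the map for $r$ neurons, padded with zeros. The first case then applies, and $\Phi(0)=0$ covers $r=0$.

**(d)** The first claim follows from Lemma 7.

Along $\tilde z$, (7) and Lemma 6(i) give $\dot f\le-c\|\dot{\tilde z}\|^2$, and $\|\dot{\tilde z}\|$ is comparable to $|\nabla f|$. A curve in a compact set with these properties converges when $f$ is analytic, by the Łojasiewicz argument [1]. So $\tilde z$ and $z$ converge to the same equilibrium.

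For $B=I$ and $\tau\le1/2$, the Jacobian at every nonprincipal equilibrium has an eigenvalue with positive real part ([16, Theorem 1], restated as [11, Theorem 2]). For a $C^1$ map with everywhere invertible derivative, the points that converge to linearly unstable fixed points form a null set [8]. Applying this to $\varphi_1$ proves the second claim. ∎

## D Proof of Theorem 3

We use the block comparison of the ODE method [3]. Write Algorithm 1 as $z_{t+1}=z_t+\eta g(z_t,S_t)$. The stationary mean of $g(z,\cdot)$ is $G(z)$. On compact subsets of $\mathcal D$, $g$ is bounded and Lipschitz in $z$, uniformly in the state.

Let $K_0$ be the union of the set $K$ from Lemma 7 and the orbit of $z_0$ under the flow. This set is compact and forward invariant. By (5) and Lemma 6(iii),
$$e(\varphi_t(z))\le Ce^{-t/\tau}e(z)\qquad(z\in K_0,\ t\ge0).\tag{17}$$
Choose $\sigma\ge1$ such that, for $t\ge\sigma$, we have $\varphi_t(K_0)\subset\operatorname{int}K$ and the factor in (17) is at most $e^{-t/(2\tau)}$. Let $N=\lceil\sigma/\eta\rceil$ and $\omega=\sqrt{\eta\log(T/\delta)}$. By hypothesis, $\eta$ and $\omega$ can be taken as small as needed.

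Consider a block that starts at a point $z_{jN}\in K_0$, and condition on $S_0,\dots,S_{jN}$. The points $\bar z_i=\varphi_{\eta i}(z_{jN})$ are then fixed. For $i\le N$, define
$$\Xi_i=\sum_{l<i}\big(g(\bar z_l,S_{jN+l})-G(\bar z_l)\big).$$
By Assumption 4, the conditional mean of a summand that lies $r$ steps in the future has norm at most $C\rho^r$. So the Doob martingale of $\Xi_i$ has a bounded initial value and bounded increments.

Apply Azuma's inequality to each coordinate, and take a union bound over the at most $T$ pairs $(j,i)$. With probability at least $1-\delta$, we have $\eta\|\Xi_i\|\le C\omega$ in all blocks that start in $K_0$. We work on this event.

Put $\Delta_i=\|z_{jN+i}-\bar z_i\|$. While the iterates remain in a fixed compact neighborhood of $K_0$,
$$\Delta_i\le C\eta\sum_{l<i}\Delta_l+C\omega+C\eta,$$
where the last term is the accumulated Euler error. Since $\eta N\le\sigma+1$, Gronwall's inequality gives $\Delta_i\le C\omega$. For small $\omega$, induction on $i$ shows that the iterates do remain in the neighborhood.

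The union of $\varphi_t(K_0)$ over $t\in[\sigma,\sigma+1]$ is a compact subset of $\operatorname{int}K$. Hence $z_{(j+1)N}\in K$ for small $\omega$. By induction on $j$, every block starts in $K_0$.

Since $e$ is Lipschitz,
$$e(z_{(j+1)N})\le e^{-\eta N/(2\tau)}e(z_{jN})+C\omega .$$
Summing the geometric series gives $e(z_{jN})\le e^{-\eta jN/(2\tau)}e(z_0)+C\omega$. Within a block, (17) gives $e(z_{jN+i})\le Ce(z_{jN})+C\omega$. Therefore $e(z_t)\le C(e^{-\eta t/(2\tau)}+\omega)$ for all $t\le T$, and squaring proves the theorem. ∎

## E Proof of Proposition 1

**(a)** If $(W_*,M_*)$ is a principal equilibrium, so is $(-W_*,M_*)$. By convexity, the function vanishes at $(0,M_*)$. It then vanishes along the solution $(0,e^{-t/\tau}M_*)$, which lies on no graph.

**(b)** Let $Y(W)=\Psi(W)^p$, which is locally Lipschitz. Suppose that $|Y(W)-M^p|^2$ is nonincreasing along every solution. Along $(0,e^{-t/\tau}I)$ it equals
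$$|Y(0)|^2-2e^{-pt/\tau}\operatorname{tr}Y(0)+ke^{-2pt/\tau}.$$
This eventually increases unless $Y(0)=0$. So $Y(0)=0$.

Let $Y$ be differentiable at $W$, and take $M=mI$. The time derivative at this point is
$$2\Big\langle Y-m^pI,\ DY\Big[\frac{2WA}m-2W\Big]-\frac p\tau\big(m^{p-3}WAW^\top-m^pI\big)\Big\rangle\le0 .$$
Multiply by $m$ and let $m\to0$. Since $p>2$, we obtain $\langle Y,DY[WA]\rangle\le0$ for almost every $W$.

Hence $s\mapsto|Y(We^{sA})|^2$ is nonincreasing. This holds for almost every $W$ by Fubini's theorem, and then for every $W$ by continuity. Letting $s\to-\infty$ gives $|Y(W)|\le|Y(0)|=0$, which contradicts $\Psi\not\equiv0$.

**(c)** Suppose the identity holds almost everywhere. Since $\dot W$ is continuous and $V$ is locally Lipschitz, $V$ is $C^1$ and the identity holds everywhere on $\mathcal O$.

Let $v$ be a unit eigenvector of $A$ with eigenvalue $\lambda$. The set $\{W=wv^\top,\ w>0\}$ is invariant, and its only equilibrium is $w=M=\lambda$. Put $\phi(w)=\Phi(wv^\top)$. Then $\phi(0)=0$, and $\phi(\lambda)=\lambda$ by (5).

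For $0<w<\lambda$ we have $\dot w\ne0$, since otherwise the Lipschitz bound would force $\dot M=0$ as well. So the graph of $\phi$ is locally a trajectory there, $\phi$ is smooth, and
$$\frac{dV}{dw}=-(1-\tau\phi'^2)\,\dot w .$$
The assumed identity makes $\phi'^2$ constant, and so $\phi(w)=w$ on $(0,\lambda)$. Then $D=(1-2\tau)w^2$, while (13) gives $\dot D=0$. This contradicts $\dot w\neq0$.

**(d)** Let $A=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ with $\lambda_1>\lambda_2>\lambda_3>0$. Put $r=\lambda_2/\lambda_1$ and $q=r+1/r$, which can take any value above $2$. At the equilibrium $M=\operatorname{diag}(\lambda_1,\lambda_2)$, $W=(M\ \ 0)$, the Jacobian is block diagonal:

- Each coordinate $W_{i3}$ has the nonzero eigenvalue $2(\lambda_3/\lambda_i-1)$.
- Each pair $(W_{ii},M_{ii})$ has trace $-3/\tau$ and determinant $4/\tau$.
- The coordinates $(W_{12},W_{21},M_{12})$ have the block
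$$J=\begin{pmatrix}2r-2&0&-2r\\0&2/r-2&-2/r\\r/\tau&1/(r\tau)&-(q+1)/\tau\end{pmatrix}.$$

The vector $(\lambda_2,-\lambda_1,\lambda_2-\lambda_1)$ is tangent to the circle of principal equilibria, and lies in the kernel of $J$. The other two eigenvalues of $J$ have sum $(q-2)(2-1/\tau)-3/\tau$ and product $8-4q+2q/\tau$. Their discriminant is
$$\frac{\big((2\tau-1)q-1\big)^2}{\tau^2}-\frac{8(2\tau-1)}\tau .$$
For $1/2<\tau<3/4$, this is negative at $q=1/(2\tau-1)>2$. For $\tau\ge3/4$, it equals $(9-16\tau)/\tau^2<0$ at $q=2$, so it is negative for $q$ slightly above $2$.

Fix such a $q$. The two eigenvalues are nonreal, and their sum differs from $-3/\tau$. So $J$ shares no eigenvalue with the other blocks.

Suppose a graph as in the statement exists. Its tangent space is invariant under the Jacobian, and hence splits between the block $J$ and the remaining coordinates. Because it is a graph over $W$, its part in the block $J$ has dimension two. This plane contains the kernel vector. So $J$ has a second real eigenvalue, counted with multiplicity, which is a contradiction. ∎
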